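\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\TCF}{\mathrm{TCF}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\tr}{\mathrm{tr}}

\title{What $L_1$ Cross-Validation Selects in Nearest-Neighbor\\ Estimation of ROC Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor imputation corrects a ROC surface for verification bias without parametric models. It has been proposed to select the number of neighbors by minimizing the cross-validated absolute error on the $m$ verified subjects. We determine the large sample behavior of the selected number $K^*$. In smooth models, $K^*$ is either bounded or of order $m$, and so misses the range in which imputation is efficient. The sign of an explicit function separates the two regimes. If the function is positive, $K^*$ converges in law to the minimizer of a Gaussian sequence in dimension at most four, and to $1$ in higher dimension. In dimension at most three we also obtain the limit law of the true class fractions after selection. If the function takes a negative value, $K^*$ is of order $m$ and the estimated surface can be inconsistent. This happens in ordinary normal and logistic models when the disease is uncommon, even under completely random verification.
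\end{abstract}

\section{Introduction}

When a disease has three ordered stages, the accuracy of a continuous test is described by the probabilities of classifying each stage correctly. These are the true class fractions (TCF's), and they trace the ROC surface as two cut points vary. Often the stage is ascertained only for some patients, chosen in view of the test result and of covariates. An analysis of these patients alone suffers from verification bias.

To Duc, Chiogna and Adimari (2016), building on Adimari and Chiogna (2015), replace each missing disease status by its average over the $K$ nearest verified subjects. Their theory takes $K$ as fixed. For practical use, their Section 3.4 extends a rule of Adimari and Chiogna (2017): choose the $K$ with the smallest cross-validated $L_1$ error, searching up to the number $m$ of verified subjects. On their ovarian cancer data the rule returns $K=1$. What would it return on a large sample, and how good is the resulting ROC surface?

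The theory of matching estimators describes deterministic choices of $K$. A fixed $K$ is inefficient (Abadie and Imbens, 2006), with a limiting variance found by Chen and Han (2024). Efficiency is reached by suitable sequences with $K\to\infty$ and $K/m\to0$, either after bias correction (Lin, Ding and Han, 2023) or, in dimension at most three, without it (Viel, Truquet and Yamane, 2025). Guarantees for cross-validation with squared error are given by Li (1984) and Azadkia (2019). They do not apply here, because absolute error on indicators is an improper score (Gneiting and Raftery, 2007). Impropriety alone, however, does not say which $K$ is selected.

The $L_1$ criterion turns out to be a weighted form of the nearest-neighbor statistic of Schilling (1986) and Henze (1988). Under fixed alternatives and Poisson sampling, that statistic is asymptotically normal for fixed $K$ (Bhattacharya, 2020). Kanekar (2025) extends this to $K=o(m^{1/4})$, and to $K=o(m)$ conditionally on the locations. These results concern one deterministic sequence at a time. Locating a minimizer requires control of all $K=o(m)$ simultaneously, to precision $o_p(m^{-1/2})$.

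In this paper we obtain such control, and show that the rule avoids the whole range $1\ll K\ll m$. We find the limit law of the selected $K$ and of the TCF estimators that use it. We also show that the procedure becomes inconsistent in the first simulation design of To Duc et al.\ (2016) if the prevalence is lowered sufficiently. To our knowledge, none of these results was available for this rule.

Section 2 recalls the estimators and the rule. Section 3 studies the selected $K$, and Section 4 the resulting ROC surface. Two models are worked out in Section 5, and Section 6 concludes. Technical bounds are proved in two appendices.

\section{Nearest-neighbor estimators of ROC surfaces}

Let $(X_i,D_i,V_i)$, $i=1,\ldots,n$, be independent copies of $(X,D,V)$. Here $X=(T,A)\in\R^d$ collects the test result and the covariates, and has a Lebesgue density. The vector $D=(D_1,D_2,D_3)^\top$ of class indicators is observed when $V=1$. Put $\rho(x)=\E(D|X=x)$, $\pi(x)=\Pr(V=1|X=x)$, $\bar\pi=\Pr(V=1)$ and $\theta_k=\Pr(D_k=1)$. Throughout, $D$ and $V$ are independent given $X$, $\pi>0$, and all $\theta_k>0$. Distances are Euclidean.

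For cut points $c_1<c_2$, let $I_1=(-\infty,c_1)$, $I_2=[c_1,c_2)$, $I_3=[c_2,\infty)$, and $\TCF_k=\Pr(T\in I_k|D_k=1)$. Let $\hat\rho_{i,K}$ be the mean of $D$ over the $K$ verified subjects nearest to $X_i$, subject $i$ being excluded. The estimators are
\[
\widehat{\TCF}_{k,K}=\frac{\sum_i\I(T_i\in I_k)\tilde D_{ki}}{\sum_i\tilde D_{ki}},\qquad \tilde D_i=V_iD_i+(1-V_i)\hat\rho_{i,K}.
\]
With $m=\sum_iV_i$, and ties broken in favor of the smallest $K$, the selection rule is
\begin{equation}\label{rule}
K^*=\argmin_{1\le K\le m-1}\CV(K),\qquad \CV(K)=\frac1{2m}\sum_{i:V_i=1}\sum_{k=1}^2|D_{ki}-\hat\rho_{ki,K}|.
\end{equation}
Without the exclusion of subject $i$, the criterion would vanish trivially at $K=1$.

Let $Q$ be the law of $X$ given $V=1$, and $f$ its density. The letters $c,C$ denote positive constants that may change from line to line. Where stated, we use the following condition.
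\begin{itemize}
\item[(S)] The density $f$ is positive and continuously differentiable, and for some $\alpha\ge1$,
\[
|\nabla\log f(x)|\le C(1+|x|)^{\alpha-1},\qquad f(x)\le Ce^{-c|x|^\alpha}.
\]
The function $\rho$ has bounded continuous derivatives of orders one and two.
\end{itemize}
For example, (S) holds for normal classes with a common covariance and logistic verification.

\section{The selected neighborhood size}

In this section we condition on the $V_i$'s, number the verified subjects $1,\ldots,m$, and let $m\to\infty$. Thus the $X_i$'s are independent with law $Q$. Three standard facts, (F1)--(F3), are stated in Appendix 1.

\subsection{The criterion and its mean}

Let $W_{ij}=W_{ij}^K$ equal $1/K$ if $j$ is among the $K$ nearest neighbors of $i$, and $0$ otherwise. Put $S=(D_1-\frac12,D_2-\frac12)^\top$, $s(x)=\E(S|X=x)$, $s_i=s(X_i)$ and $\varepsilon_i=S_i-s_i$. For given $i$ and $k$, the nonzero differences $D_{ki}-D_{kj}$ all have the same sign. The absolute value in \eqref{rule} can therefore be moved inside the average over neighbors, which gives
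\[
\CV(K)=\frac12-\frac1m\sum_{i,j}W_{ij}S_i^\top S_j=\CV_0+H_K+L_K+R_K.
\]
Here $\CV_0=\frac12-m^{-1}\sum_i(|s_i|^2+2\varepsilon_i^\top s_i)$ does not depend on $K$, and
\[
H_K=\frac1m\sum_{i,j}W_{ij}h(X_i,X_j),\qquad L_K=\frac1m\sum_i\varepsilon_i^\top a_{iK},\qquad R_K=-\frac1m\sum_{i,j}W_{ij}\varepsilon_i^\top\varepsilon_j,
\]
where $h(x,y)=s(x)^\top\{s(x)-s(y)\}$ and, with $n_{iK}=\sum_jW_{ji}$,
\begin{equation}\label{a}
a_{iK}=(1-n_{iK})s_i+\sum_j(W_{ij}+W_{ji})(s_i-s_j).
\end{equation}
Both $L_K$ and $R_K$ have mean zero. The variance term of order $1/K$, which pushes squared-error cross-validation toward large $K$, is absent.

Let $U(x,y)=Q\{z:|z-x|\le|y-x|\}$, so that $U(x,X)$ is uniform on $(0,1)$ when $X\sim Q$. The ball $B_p(x)=\{y:U(x,y)\le p\}$ has mass $p$. Write $g^{(p)}(x)=p^{-1}\int_{B_p(x)}g\,dQ$ for any bounded $g$, and define
\[
\Delta(p)=\int s^\top(s-s^{(p)})\,dQ\quad(0<p\le1),\qquad\Delta(0)=0.
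\]
If $X'$ is drawn from $Q$ restricted to $B_p(X)$, then
\[
2\Delta(p)=\E|s(X)-s(X')|^2+\E\{|s(X)|^2-|s(X')|^2\}.
\]
The last term can be negative, because $X'$ need not have law $Q$. Neighbors tend to lie toward the center of the data, an effect known in two-sample testing (Chen and Friedman, 2017; Chen, 2026).

\begin{theorem}\label{mean}
The function $\Delta$ is continuous on $[0,1]$. Let $U_{(1)}<\dots<U_{(m-1)}$ be uniform order statistics and $U_{(m)}=1$. Then $\Delta_{m,K}:=\E H_K=\E\Delta(U_{(K+1)})$, and
\begin{equation}\label{conc}
\max_K|\CV(K)-\E\CV_0-\Delta_{m,K}|=O_p\{(\log m/m)^{1/2}\}.
\end{equation}
The distance from $K^*/m$ to the set of minimizers of $\Delta$ tends to zero in probability.
\end{theorem}

\begin{proof}
The function $p\Delta(p)$ is Lipschitz, and continuity at zero follows from the Lebesgue differentiation theorem. Condition on $X_1$ and on the $(K+1)$-th smallest of the $U(X_1,X_j)$, $j\ne1$, with value $p$. The $K$ neighbors, in random order, are then a sample from $Q$ restricted to $B_p(X_1)$. This gives the formula for $\E H_K$.

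By (F1), replacing one subject alters the neighbor lists of at most $CK$ others, each in one entry. Hence $\CV(K)$ changes by at most $C/m$. McDiarmid's inequality and a union bound give \eqref{conc}. Finally, $U_{(K+1)}$ has mean $(K+1)/m$ and variance at most $(K+1)/m^2$. So $\max_K|\Delta_{m,K}-\Delta(K/m)|\to0$, and the last claim follows.
\end{proof}

No smoothness was used so far. The next lemma, proved in Appendix 1, adapts the usual second-order bias expansion (Abadie and Imbens, 2006; Viel et al., 2025) to unbounded support. Let $\omega_d$ be the volume of the unit ball and $\nabla^2$ the Laplacian.

\begin{lemma}\label{bias}
Assume (S). If $d\le3$, then $\int|\rho^{(p)}-\rho|\,dQ\le Cp^{2/3}$. If $d\ge3$, then $p^{-2/d}\Delta(p)\to\tau$ as $p\to0$, where
\begin{equation}\label{tau}
\tau=-\frac{\omega_d^{-2/d}}{2(d+2)}\sum_{k=1}^2\int(\rho_k-\tfrac12)\{\nabla^2\rho_k+2(\nabla\log f)^\top\nabla\rho_k\}f^{1-2/d}\,dx.
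\end{equation}
\end{lemma}

\subsection{Asymptotic distribution of the criterion}

Let $\Pi$ be a unit-rate Poisson process in $\R^d$ with the origin added. Let $N_K$ count the points that have the origin among their $K$ nearest neighbors. Let $\nu_{KK'}$ be the expected number of the $K$ nearest neighbors of the origin that have the origin among their $K'$ nearest. Mecke's formula gives $\E N_K=\int_0^\infty\Pr\{\mathrm{Poisson}(t)<K\}\,dt=K$. With $\Psi(x)=\V(S|X=x)$, put
\[
\sigma_1^2=\int s^\top\Psi s\,dQ,\qquad\sigma_2^2=\int\tr(\Psi^2)\,dQ.
\]
Under (S) we have $\sigma_2^2>0$, since $\rho$ is continuous on $\R^d$ and all classes occur.

\begin{theorem}\label{fluct}
Assume (S), and let $\xi_K=\sqrt m\{\CV(K)-\CV_0-\Delta_{m,K}\}$. The finite-dimensional distributions of $(\xi_K)$ converge to those of a centered Gaussian sequence $(G_K)$ with
\begin{equation}\label{covG}
KK'\,\Cov(G_K,G_{K'})=\sigma_1^2\,\Cov(N_K,N_{K'})+\sigma_2^2\{\min(K,K')+\nu_{KK'}\}.
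\end{equation}
Moreover, for every $\epsilon>0$,
\begin{equation}\label{equi}
\lim_{J\to\infty}\limsup_{m\to\infty}\Pr\Big(\max_{J\le K\le m/J}|\xi_K|>\epsilon\Big)=0.
\end{equation}
\end{theorem}

\begin{proof}
Appendix 2 proves \eqref{equi}. Its Step 3 also shows that $\sqrt m(H_K-\Delta_{m,K})\to0$ in probability for fixed $K$. The distance to the $K$-th neighbor tends to zero in probability, so the sum over $j$ in \eqref{a} tends to zero in $L^1$. Being bounded, it does so in $L^2$. Thus
\begin{equation}\label{lin}
\xi_K=m^{-1/2}\sum_i\varepsilon_i^\top\Big\{(1-n_{iK})s_i-\sum_jW_{ij}\varepsilon_j\Big\}+o_p(1).
\end{equation}
Given the $X_i$'s, the linear and quadratic parts are uncorrelated. The conditional covariance of the leading terms for $K$ and $K'$ is
\[
\frac1m\sum_i(1-n_{iK})(1-n_{iK'})s_i^\top\Psi(X_i)s_i+\frac1m\sum_{i,j}W^K_{ij}(W^{K'}_{ij}+W^{K'}_{ji})\tr\{\Psi(X_i)\Psi(X_j)\}.
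\]
By continuity we may replace $\Psi(X_j)$ with $\Psi(X_i)$, and (F2) then gives \eqref{covG}. For a finite linear combination of the sums \eqref{lin}, the summands are bounded and, by (F1), have a conditional dependency graph of bounded degree. Fact (F3) completes the proof.
\end{proof}

\begin{lemma}\label{gauss}
Assume (S). Let $\delta_K\ge0$ be constants that either all vanish or tend to infinity. Then $G_K+\delta_K$ has almost surely a unique minimizer $\kappa$, and $\Pr(\kappa=k)>0$ for every $k\ge1$. Also, $G_K\to0$ and $\inf_KG_K<0$ almost surely.
\end{lemma}

\begin{proof}
Passing to the limit in \eqref{equi} over finite sets of indices shows that $G_K\to0$ almost surely. So $G$ is a Gaussian element of the Banach space of null sequences.

For a finitely supported sequence $(b_K)$, the form $\sum b_KR_K$ gives weight $w_l=\sum_{K\ge l}b_K/K$ to the neighbor of rank $l$. Its conditional variance is a sum of nonnegative terms, one for each unordered pair of subjects. Keeping only the pairs in which each is the $l$-th neighbor of the other, (F2) yields
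\[
\V\Big(\sum_Kb_KG_K\Big)\ge2\sigma_2^2q_lw_l^2.
\]
Here $q_l$ is the probability that the origin belongs to such a pair in $\Pi$. It is positive, since the two balls involved may have $l-1$ points in their intersection and no others. The inequality extends to $b\in\ell^1$ by continuity. Hence no nonzero continuous linear functional of $G$ is degenerate. The support of a centered Gaussian measure is a closed subspace, so by the Hahn--Banach theorem it is the whole space. This excludes ties, and gives every $k$ a positive probability of being the minimizer.

A minimizer clearly exists if $\delta_K\to\infty$. If $\delta_K\equiv0$, it suffices to prove $\inf G_K<0$. Let $\mathcal F$ be generated by $\Pi$ in a ball of volume $v$ about the origin, containing $M$ further points. By Mecke's formula,
\[
\int_v^\infty\Pr\{\mathrm{Poisson}(t)<K'-M\}\,dt\le\E(N_{K'}|\mathcal F)\le M+\int_v^\infty\Pr\{\mathrm{Poisson}(t-v)<K'\}\,dt,
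\]
with $M$ held fixed in the integrals. Thus $|\E(N_{K'}|\mathcal F)-K'|\le M+v$, and
\[
|\Cov(N_K,N_{K'})|\le\|N_K-\E(N_K|\mathcal F)\|_2\,\V(N_{K'})^{1/2}+CKv.
\]
Also $\nu_{KK'}\le K$ and $\V(K'G_{K'})\ge\sigma_1^2\V(N_{K'})+\sigma_2^2K'$. Letting $K'\to\infty$ and then $v\to\infty$, we see that the correlation of $G_K$ and $G_{K'}$ tends to zero for each fixed $K$. For every $j$, we can therefore choose $j$ coordinates with correlation matrix arbitrarily close to the identity. So $\Pr(\inf G_K\ge0)\le2^{-j}$.
\end{proof}

\subsection{Asymptotic distribution of $K^*$}

\begin{theorem}\label{main}
Assume (S), and assume $\tau\ne0$ if $d\ge5$.
\begin{enumerate}
\item[(a)] $\lim_{J\to\infty}\limsup_{m\to\infty}\Pr(J<K^*\le m/J)=0$. In particular, $K^*\to\infty$ and $K^*/m\to0$ cannot both hold in probability, even along a subsequence.
\item[(b)] If $\Delta>0$ on $(0,1]$ and $d\le4$, then
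\[
K^*\stackrel d\to\kappa=\argmin_{K\ge1}(G_K+\delta_K),\qquad
\delta_K=\begin{cases}0,&d\le3,\\ \tau\,\Gamma(K+3/2)/K!,&d=4.\end{cases}
\]
The limit gives positive probability to every positive integer.
\item[(c)] If $\Delta>0$ on $(0,1]$ and $d\ge5$, then $\Pr(K^*=1)\to1$.
\item[(d)] If $\min\Delta<0$, then $\Pr(K^*\ge p_0m)\to1$ for some $p_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{mean} gives (d), and hence (a) when $\min\Delta<0$. Suppose that $\Delta\ge0$, so that all $\Delta_{m,K}\ge0$. For fixed $K$, the variable $mU_{(K+1)}$ has bounded mean and converges in law to a Gamma variable of shape $K+1$. By Lemma \ref{bias} and uniform integrability,
\begin{equation}\label{drift}
\sqrt m\,\Delta_{m,K}\to0\quad(d\le3),\qquad m^{2/d}\Delta_{m,K}\to\tau\frac{\Gamma(K+1+2/d)}{K!}\quad(d\ge4).
\end{equation}
By Chebyshev's inequality, $U_{(K+1)}$ lies within a factor $4$ of its mean with probability at least $1/9$. So, if $d\ge4$ and $\tau>0$, there is $J_0$ such that
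\begin{equation}\label{lower}
\Delta_{m,K}\ge c(K/m)^{2/d}\qquad(K\le m/J_0).
\end{equation}

Suppose first that $d\le3$, or that $d=4$ and $\tau=0$. By Lemma \ref{gauss}, we can choose $J_1$ and $\epsilon>0$ so that the event
\[
\min_{K\le J_1}(\xi_K+\sqrt m\,\Delta_{m,K})<-\epsilon
\]
has limiting probability as close to one as we wish. On this event, $J<K^*\le m/J$ forces $\xi_{K^*}<-\epsilon$. Now (a) follows from \eqref{equi}.

If $d=4$ and $\tau>0$, then $\xi_1+\sqrt m\,\Delta_{m,1}=O_p(1)$, whereas $\sqrt m\,\Delta_{m,K}\ge c\sqrt J$ for $J_0\le J<K\le m/J$. Again \eqref{equi} gives (a).

If $d\ge5$, then $\tau>0$ and the limits in \eqref{drift} increase strictly with $K$. Together with \eqref{lower}, this gives $\Delta_{m,K}-\Delta_{m,1}\ge cm^{-2/d}$ for $2\le K\le m/J_0$ and large $m$. This dominates the error in \eqref{conc}. So $\Pr(2\le K^*\le m/J_0)\to0$, which completes (a).

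Finally, let $\Delta>0$ on $(0,1]$. Then $K^*/m\to0$ in probability by Theorem \ref{mean}. This proves (c) and, with (a), shows that $K^*$ is tight. For $d\le4$ and fixed $J$, the minimizer of $\CV$ over $K\le J$ converges in law to that of $G_K+\delta_K$, by Theorem \ref{fluct}, \eqref{drift} and the absence of ties. Letting $J\to\infty$ proves (b).
\end{proof}

\section{The cross-validated ROC surface}

We return to the full sample. Let $g(x)$, for $x=(t,a)$, be the diagonal matrix with entries $\{\I(t\in I_k)-\TCF_k\}/\theta_k$, and put $\Omega(X)=\V\{g(X)D|X\}$. Let $Z$ be centered normal with the covariance matrix of
\begin{equation}\label{eif}
g(X)\left[\rho(X)+V\{D-\rho(X)\}/\pi(X)\right].
\end{equation}
This is the efficient influence function of the TCF vector (Robins, Rotnitzky and Zhao, 1994).

Let $v_K$ be the volume of the set of locations that have the origin among their $K$ nearest points of $\Pi$. As for $N_K$, we have $\E v_K=K$. Let $Y_1,Y_2,\ldots$ be centered vectors, jointly Gaussian with $G$, such that
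\begin{align}
\Cov(Y_K,Y_{K'})&=\frac{\E\{(1-\pi)\Omega\}}{\max(K,K')}+\frac{\Cov(v_K,v_{K'})}{KK'}\,\E\left\{\frac{(1-\pi)^2}{\pi}\Omega\right\},\label{covY}\\
\Cov(Y_K,G_{K'})&=-\frac{\Cov(v_K,N_{K'})}{KK'\sqrt{\bar\pi}}\,\E\{(1-\pi)\Cov(gD,s^\top S|X)\},\label{covYG}
\end{align}
all functions being evaluated at $X$. The last term of \eqref{covY} does not appear in the variance formulae of To Duc et al.\ (2016). Its presence for a single fixed $K$ is known from Abadie and Imbens (2006) and Chen and Han (2024).

\begin{theorem}\label{post}
Assume (S), $d\le3$, $\inf\pi>0$, and $\Delta>0$ on $(0,1]$. Then
\[
\sqrt n\,(\widehat{\TCF}_{k,K^*}-\TCF_k)_{k=1,2,3}\stackrel d\to Z+Y_\kappa,\qquad\kappa=\argmin_KG_K,
\]
with $Z$ independent of $(Y,G)$. If $\E\{(1-\pi)\Omega\}\ne0$, then $Y_\kappa\ne0$ almost surely, so the estimator is not efficient.
\end{theorem}

\begin{proof}
Fix $K$. The event $m\le K+1$ has exponentially small probability and is ignored. Write $i\to j$ if $i$ is unverified and $j$ is one of its $K$ nearest verified subjects, and let $M_{jK}$ count such $i$. In each cone of (F1) with vertex $X_j$, only subjects nearer to $X_j$ than the $K$-th verified one can be counted. Since $\inf\pi>0$, their number is dominated by a negative binomial variable. So all moments of $M_{jK}$ are bounded in $n$.

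Put $g_i=g(X_i)$ and $e_i=D_i-\rho(X_i)$. Then
\begin{equation}\label{dec}
\frac1n\sum_ig_i\tilde D_i=\frac1n\sum_ig_i\rho(X_i)+\frac1n\sum_jV_j\Big(g_j+\frac1K\sum_{i\to j}g_i\Big)e_j+b,
\end{equation}
where $b=(nK)^{-1}\sum_{i\to j}g_i\{\rho(X_j)-\rho(X_i)\}$. The measure $\Pr(X\in\cdot\,,V=0)$ is at most $CQ$. Conditioning as in Theorem \ref{mean} and using Lemma \ref{bias}, we get $\E b=O(n^{-2/3})$.

Deleting subject $1$ changes $nb$ by at most $C(1+M_{1K})$. By exchangeability, the mean absolute change is at most $C\E\{(1-V_1)\min(1,r)\}\to0$, where $r$ is the distance from $X_1$ to its $(K+1)$-th verified neighbor. The change therefore tends to zero in $L^2$, and the Efron--Stein inequality gives $\V(b)=o(1/n)$. In the same way, $\sum_{i\to1}(g_i-g_1)\to0$ in $L^2$, because $g$ is almost everywhere continuous.

Put $w=(1-\pi)/\pi$. Multiplied by $\sqrt n$, expression \eqref{dec} thus equals
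\begin{equation}\label{dec2}
\frac1{\sqrt n}\sum_ig_i\rho(X_i)+\frac1{\sqrt n}\sum_j\frac{V_jg_je_j}{\pi(X_j)}+\frac1{\sqrt n}\sum_jV_j\Big\{\frac{M_{jK}}K-w(X_j)\Big\}g_je_j+o_p(1).
\end{equation}
The same argument with the identity in place of $g$ shows that $n^{-1}\sum_i\tilde D_{ki}\to\theta_k$. Hence \eqref{dec2} also represents the normalized error of the TCF vector.

Now condition on all $(X_i,V_i)$, and consider the last two sums in \eqref{dec2} together with \eqref{lin}, for $K\le J$. In the local limit (F2) at $x$, the counts $M_K$ are, given $\Pi$, Poisson counts of nested sets with means $w(x)v_K$. Therefore $\E M_K=wK$ and
\[
\Cov(M_K,M_{K'})=w\min(K,K')+w^2\Cov(v_K,v_{K'}),\qquad\Cov(M_K,N_{K'})=w\,\Cov(v_K,N_{K'}).
\]
By (F2), the conditional covariances involving the third sum converge to \eqref{covY} and \eqref{covYG}. The second sum is asymptotically uncorrelated with the third and with \eqref{lin}, because $\E M_K=wK$ and $\E N_K=K$. Since $\max_jM_{jK}=o_p(n^{1/8})$, (F3) gives a joint conditional normal limit, which is nonrandom.

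The first sum in \eqref{dec2} is centered, asymptotically normal, and a function of the $X_i$'s. It is thus asymptotically independent of the rest, and with the second sum it yields $Z$. We have joint convergence to $(Z+Y_K,G_K)_{K\le J}$ for each $J$, and tightness of $K^*$ gives the stated limit. Under the last assumption, each of the countably many $Y_K$ is nonzero almost surely.
\end{proof}

In the other regime the estimator can fail where the test is most sensitive. The next result needs no smoothness.

\begin{theorem}\label{incons}
Suppose that $\min\Delta<0$, $\rho_3>0$, $T$ is unbounded below, and
\begin{equation}\label{tail}
\Pr(V=0,T<t)/\Pr(T<t|D_3=1)\to\infty\qquad(t\to-\infty).
\end{equation}
Then for every $M>1$ there is $t_0$ such that, for each fixed $c_2<t_0$,
\[
\Pr\{1-\widehat{\TCF}_{3,K^*}>M(1-\TCF_3)\}\to1.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{mean}, $K^*\ge p_0m$ with probability tending to one, for some $p_0>0$. Since $\rho_3>0$, there is $\epsilon>0$ such that $\int_B\rho_3\,dQ\ge2\epsilon$ whenever $Q(B)\ge p_0/2$. By the uniform law of large numbers over balls, with probability tending to one, every ball holding at least $p_0m$ verified subjects holds at least $\epsilon m$ of class 3. Then $\hat\rho_{3i,K^*}\ge\epsilon$ for all unverified $i$. As $\sum_i\tilde D_{3i}\le n$,
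\[
1-\widehat{\TCF}_{3,K^*}\ge\frac\epsilon n\sum_i(1-V_i)\I(T_i<c_2)\to\epsilon\Pr(V=0,T<c_2).
\]
The constant $\epsilon$ does not depend on $c_2$, so \eqref{tail} gives the result.
\end{proof}

\section{Two illustrations}

\subsection{Normal classes}

\begin{proposition}\label{rare}
Let $X|D_k=1\sim\mathcal N(\mu_k,\Sigma)$, with $\mu_k$, $\Sigma$ and $\pi$ fixed. Suppose that a unit leading eigenvector $u$ of $\Sigma$ satisfies, for $k=2,3$,
\[
u^\top(\mu_k-\mu_1)>0,\qquad\liminf_{t\to\infty}\Pr(V=1|u^\top X>t,D_k=1)>0.
\]
Then $\min\Delta<0$ whenever $\theta_2+\theta_3$ is small enough.
\end{proposition}

\begin{proof}
The law $Q_k$ of $X$ given $V=1$ and $D_k=1$ does not depend on $\theta$. Let $\lambda$ be the leading eigenvalue, $\Phi$ the standard normal distribution function, and $\chi_d$ a chi variable. For $k=2,3$ and large $r$,
\[
\frac{Q_k(|X-x|>r)}{Q_1(|X-x|>r)}\ge c\,\frac{1-\Phi[\{r-u^\top(\mu_k-x)\}/\sqrt\lambda]}{\Pr\{\chi_d>(r-|\mu_1-x|)/\sqrt\lambda\}}.
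\]
The right side tends to infinity when $u^\top(\mu_k-x)>|\mu_1-x|$, hence for all $x$ near $\mu_1$. Let $B_p^1(x)$ be the ball about $x$ with $Q_1$-mass $p$. By Fatou's lemma,
\[
(1-p)^{-1}\int[1-Q_k\{B_p^1(x)\}]\,Q_1(dx)\to\infty\qquad(p\to1).
\]
We can thus fix $p<1$ such that $\int Q_k\{B_p^1(x)\}\,Q_1(dx)<p$ for $k=2,3$.

Write $Q=\sum_k\epsilon_kQ_k$, and let $\theta_2+\theta_3\to0$. Then $\epsilon=\epsilon_2+\epsilon_3\to0$. The concentric balls $B_p(x)$ and $B_p^1(x)$ differ by $Q_1$-mass at most $\epsilon$, and $Q_k\ll Q_1$. So, for small $\epsilon$ and $k=2,3$,
\[
\int(\rho_k^{(p)}-\rho_k)\,dQ=\epsilon_k\Big[\frac1p\int Q_k\{B_p(x)\}\,Q(dx)-1\Big]\le-c\epsilon_k.
\]
The function $\bar\rho=\rho_2+\rho_3$ tends to zero pointwise, so $\int\bar\rho^2dQ=\sum_{k=2}^3\epsilon_k\int\bar\rho\,dQ_k=o(\epsilon)$. Substituting $\rho_1=1-\bar\rho$ in the definition of $\Delta$ gives
\[
\Delta(p)\le\frac12\int(\bar\rho^{(p)}-\bar\rho)\,dQ+\frac12\int(\rho_2^{(p)}-\rho_2)\,dQ+2\int\bar\rho^2dQ\le-c\epsilon+o(\epsilon).\qedhere
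\]
\end{proof}

The proof shows that, for a rare disease, the criterion rewards a large $K$ for predicting fewer diseased subjects.

Consider now Section 5.1 of To Duc et al.\ (2016). There $\mu_k=(2k,k)^\top$, $\mathrm{logit}\,\pi=0.5-0.3T+0.75A$, and $(\Sigma_{11},\Sigma_{12},\Sigma_{22})$ is $(1.75,0.1,2.5)$, $(2.5,1.5,2.5)$ or $(5.5,3,2.5)$. The leading eigenvectors are proportional to $(1,y)$ with $y\approx7.63$, $1$ and $0.62$. All exceed $0.4$, so $\pi$ increases along $u$. Within a class, $u^\top X$ is independent of the orthogonal component. Hence Proposition \ref{rare} applies.

Since $\Sigma_{12}>0$, we also have $\Pr(V=0|T=t,D_1=1)\ge ce^{0.3t}$ for $t<0$. The ratio of the densities of $T$ in classes 3 and 1 is $Ce^{4t/\Sigma_{11}}$, and $4/\Sigma_{11}>0.3$. So \eqref{tail} holds. For all three matrices, sufficiently low prevalence makes the cross-validated estimator inconsistent. We make no claim about the sign of $\Delta$ at the prevalences used in those simulations.

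\subsection{Completely random verification}

Let $X\sim\mathcal N(0,I_d)$, and let $\pi$ be a constant in $(0,1)$. For $0<\lambda<1$ and $\beta_1>0$, put
\[
\rho=(1-q,\ \lambda q,\ (1-\lambda)q)^\top,\qquad\mathrm{logit}\,q(T)=\beta_0+\beta_1T.
\]
Conditions (S) and \eqref{tail} hold. Discarding the unverified subjects gives a consistent estimator in this model.

\begin{proposition}
(a) If $\beta_0=0$, then $\Delta>0$ on $(0,1]$, and $\tau>0$ for $d\ge3$. So parts (b) and (c) of Theorem \ref{main} apply according to $d$, and Theorem \ref{post} applies for $d\le3$.

(b) If $d\ge3$, $q(0)\le1/7$ and $\beta_1$ is small enough, then $\tau<0$. So $K^*$ is of order $m$, and Theorem \ref{incons} applies.
\end{proposition}

\begin{proof}
(a) The function $z=q-\frac12$ is odd, and $z'$ is positive and decreasing in $|t|$. By symmetry, $\Delta(p)=(1+\lambda^2)\int z(z-z^{(p)})\,dQ$. For $x=(t,a)$ with $t>0$, pair the points $(t\pm y,a')$ of $B_p(x)$. Since $z(t)-z(t-y)\ge z(t+y)-z(t)$ for $y>0$,
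\[
p(z-z^{(p)})(x)\ge\int\{z(t+y)-z(t)\}\{f(t-y,a')-f(t+y,a')\}\,dy\,da'>0,
\]
the integral being over the half-ball $y>0$. By symmetry, $\Delta(p)>0$. For small $p$ and $x$ in a compact subset of $\{t>0\}$, the integral is at least $cp^{1+2/d}$. Hence $\tau>0$.

(b) The weight $f^{1-2/d}$ in \eqref{tau} is proportional to a normal density with variance $d/(d-2)$ in each coordinate. After Gaussian integration by parts, $\tau$ is a positive multiple, depending only on $d$, of
\[
\sum_{k=1}^2\E\{2d\,\rho_k'^2+(d+2)(\rho_k-\tfrac12)\rho_k''\},
\]
the expectation being under that density. For $k=2$ the integrand equals
\[
\tfrac12\lambda\beta_1^2q(1-q)\{4d\lambda q(1-q)-(d+2)(1-2\lambda q)(1-2q)\},
\]
and for $k=1$ it is the same with $\lambda=1$. If $q\le1/7$, then $4q(1-q)\le24/49$ and $(1-2q)^2\ge25/49$, so the term in braces is negative. By dominated convergence, $\tau/\beta_1^2$ has a negative limit as $\beta_1\to0$.
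\end{proof}

\section{Conclusions}

The mean of the $L_1$ criterion gives no credit for averaging out noise in the labels. When $\Delta$ is positive and $d\le3$, the selected $K$ is therefore decided by sampling noise at every large sample size. When $\Delta$ takes a negative value, the rule averages over a fixed fraction of the data. In the logistic model this occurs already at a prevalence near one in seven, for a weak test with two covariates. These findings favor a slowly growing deterministic $K$, as in Viel et al.\ (2025), over rule \eqref{rule}.

The results are asymptotic, and we have not studied finite samples numerically. Theorems \ref{mean} and \ref{incons} need no smoothness, but the limit laws use (S), which excludes bounded supports. If $\Delta$ is nonnegative with a zero in $(0,1]$, Theorem \ref{main}(a) still holds, but we have not determined the probabilities of the two regimes.

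\appendix

\section{Appendix 1}

We use three standard facts.

\medskip\noindent(F1) \emph{Stone's lemma} (Gy\"orfi et al., 2002, Lemma 6.2 and Corollary 6.1). Finitely many cones with vertex $0$ cover $\R^d$ in such a way that $|y-z|<|y|$ whenever $y,z$ lie in one cone and $0<|z|\le|y|$. Consequently, a point is among the $K$ nearest neighbors of at most $CK$ others, and $Q\{x:U(x,z)\le p\}\le Cp$ for all $z$. Here $C$ depends only on $d$.

\medskip\noindent(F2) \emph{Local law of large numbers}, by the method of Penrose and Yukich (2003). Fix $J$. For a verified subject $i$, let $F_i$ be a function of the ranks of the incoming and outgoing neighbor relations of rank at most $J$ at $i$. Assume that its fourth moment is bounded. Then, for bounded measurable $\varphi$,
\[
\frac1m\sum_{i:V_i=1}\varphi(X_i)F_i\stackrel p\to\int\varphi(x)\,\E_xF_0\,Q(dx).
\]
Under $\E_x$, the verified points form $\Pi$, and the unverified ones form an independent Poisson process of rate $\{1-\pi(x)\}/\pi(x)$.

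Indeed, center the data at a Lebesgue point $x$ of both densities and dilate by $\{n\bar\pi f(x)\}^{1/d}$, or by $\{mf(x)\}^{1/d}$ when $m$ is fixed. On bounded sets the configuration converges in total variation to this limit, independently at distinct points $x$. Once every cone holds $J$ verified points within distance $r$, the value $F_0$ is determined by the points within distance $2r$. So the first two moments of the average converge.

\medskip\noindent(F3) \emph{Dependency graphs} (a special case of Janson, 1988, Theorem 2). Consider a sum of at most $n$ centered variables, bounded by $Cn^{1/8}$, with a dependency graph of bounded degree. If its variance divided by $n$ tends to $\sigma^2$, then the sum divided by $\sqrt n$ converges to $\mathcal N(0,\sigma^2)$.

\begin{proof}[Proof of Lemma \ref{bias}]
Put $\ell=(1+|x|)^{\alpha-1}$ and $t=\{p/f(x)\}^{1/d}$. For $|y-x|\le1/\ell$, condition (S) gives $c\le f(y)/f(x)=1+O(\ell|y-x|)$. If $\ell t$ is below a small constant, the radius $r$ of $B_p(x)$ therefore satisfies $r\le Ct\le1/\ell$. Taylor's formula and the symmetry of the ball then give $|\rho^{(p)}(x)-\rho(x)|\le C\ell t^2$. So, in all cases,
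\[
|\rho^{(p)}(x)-\rho(x)|\le C\min(1,\ell^2t^2).
\]
For $d\le3$, this is at most $C\ell^2\{p/f(x)\}^{2/3}$, and $\int\ell^2f^{1/3}<\infty$.

For fixed $x$ and $p\to0$, we have $\omega_df(x)r^d\sim p$ and
\[
\rho_k^{(p)}-\rho_k=\frac{r^2}{2(d+2)}\{\nabla^2\rho_k+2(\nabla\log f)^\top\nabla\rho_k\}+o(r^2).
\]
For $d\ge3$ we have $\int\ell^2f^{1-2/d}<\infty$, and dominated convergence gives \eqref{tau}.
\end{proof}

For Appendix 2, let $\phi(x,u)=\E\{h(x,X)|U(x,X)=u\}$, with $X\sim Q$. This is the $f$-weighted average of $h(x,\cdot)$ over the boundary of $B_u(x)$.

\begin{lemma}\label{geom}
Under (S), there is $\gamma\in(0,1]$ such that the following hold for $0<p\le1/2$.
\begin{enumerate}
\item[(i)] There is a set $\mathcal G_p$ with $Q(\mathcal G_p^c)\le Cp^\gamma$ and the following property. Every closed ball $B$ that meets $\mathcal G_p$ and has $Q(B)\le p$ has radius at most $Cp^\gamma$, and $Q(B')\le(1+Cp^\gamma)Q(B)$ for every ball $B'$ of the same radius that meets $B$.
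\item[(ii)] $\int\sup|\phi(x,u)-\phi(x,u')|\,Q(dx)\le Cp^\gamma$, the supremum being over $u,u'\in(0,1/2]$ with $|u-u'|\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat small $p$. Let $\Lambda=\{\epsilon\log(1/p)\}^{1/\alpha}$ and $\mathcal G_p=\{|x|\le\Lambda\}$, so that $Q(\mathcal G_p^c)\le Cp^{c\epsilon}$. For a small fixed $\epsilon$, we have $f\ge\sqrt p$ and $|\nabla\log f|\le C\log(1/p)$ on $\{|y|\le3\Lambda\}$.

Put $t=p^{1/(3d)}$. A ball of radius at least $t$ that meets $\mathcal G_p$ contains one of radius $t$ that does so. The latter has mass at least $cp^{5/6}>p$. Hence $B$ has radius below $t$, and $\log f$ oscillates by at most $Ct\log(1/p)$ on $B\cup B'$. This proves (i).

For (ii), let $x\in\mathcal G_p$. The radii $r,r'$ of $B_u(x)$ and $B_{u'}(x)$ are at most $2\Lambda$, so $p\ge c\sqrt p\,|r-r'|^d$. Passing from $r$ to $r'$ along a ray changes $h$ by at most $C|r-r'|$, and $\log f$ by at most $C|r-r'|\log(1/p)$. The supremum is thus at most $Cp^{1/(2d)}\log(1/p)$. Outside $\mathcal G_p$ it is bounded.
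\end{proof}

\section{Appendix 2}

We prove \eqref{equi} separately for $R_K$, $L_K$ and $H_K-\Delta_{m,K}$. Take $J\ge16$, and write $p=K/(m-1)$ and $\mathcal K_j=\{K:2^j\le K<2^{j+1}\}$.

\medskip\noindent\emph{Step 1: the quadratic term.} We have $KR_K=\sum_{l\le K}r_l$, where $r_l=-m^{-1}\sum_i\varepsilon_i^\top\varepsilon_{i(l)}$ and $i(l)$ is the $l$-th neighbor of $i$. Given the $X_i$'s, products belonging to distinct unordered pairs are orthogonal, and each pair occurs at most twice. So $\E(\sum_{l\in I}r_l)^2\le C|I|/m$ for every interval $I$.

Each partial sum with $K<2^{j+1}$ is made of at most one dyadic interval from each of $j+1$ levels. The Cauchy--Schwarz inequality gives the Rademacher--Menshov bound
\[
\sqrt m\,\E\max_{\mathcal K_j}|R_K|\le C(j+1)2^{-j/2},
\]
which is summable in $j$.

\medskip\noindent\emph{Step 2: the linear term.} Let $\epsilon=K^{-1/3}+Cp^\gamma$, with $C$ from Lemma \ref{geom}(i). We claim that $\E|a_{1K}|\le C\epsilon$. As $a_{1K}$ is bounded by (F1), we may assume $\epsilon<1/2$.

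The event $\{X_1\in\mathcal G_p,\ U(X_1,X_2)\le(1-2\epsilon)p\}$ has probability at least $(1-3\epsilon)p$. On it, $|X_1-X_2|\le\epsilon$ and $U(X_2,X_1)\le(1-\epsilon)p$. By Chebyshev's inequality, each of the two subjects is then among the $K$ nearest neighbors of the other with conditional probability at least $1-2/(\epsilon^2K)\ge1-2\epsilon$.

Let $K\zeta$ count the mutual neighbors of subject $1$ within distance $\epsilon$. We have shown that $\E\zeta\ge1-5\epsilon$. Since $\zeta\le\min(1,n_{1K})$, formula \eqref{a} gives
\[
|a_{1K}|\le C\{(1-\zeta)+(n_{1K}-\zeta)+\epsilon\}.
\]
As $\E n_{1K}=1$, the claim follows. Hence $m\E L_K^2\le C\epsilon_j$ on $\mathcal K_j$, where $\epsilon_j=2^{-j/3}+(2^j/m)^\gamma$.

For $K<K'$, corresponding rows of $W^K$ and $W^{K'}$ are at $\ell^1$ distance $2(K'-K)/K'$. Since the $a_{iK}$ are bounded, on $\mathcal K_j$ we get
\[
\frac1m\sum_i|a_{iK}-a_{iK'}|^2\le C\,2^{-j}|K-K'|.
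\]
Given the $X_i$'s, the process $\sqrt mL_K$ is thus sub-Gaussian for a constant multiple of the metric $(2^{-j}|K-K'|)^{1/2}$. Its covering numbers at radius $t$ are at most $C/t^2$. Take a net of radius $N^{-1/2}$ with at most $CN$ points. Use second moments on the net, and Dudley's bound for the oscillation (van der Vaart and Wellner, 1996, Corollary 2.2.8). With $N=\lceil\epsilon_j^{-1/2}\rceil$,
\[
\sqrt m\,\E\max_{\mathcal K_j}|L_K|\le C\{(N\epsilon_j)^{1/2}+N^{-1/4}\}\le C\epsilon_j^{1/8}.
\]
The sum over blocks meeting $[J,m/J]$ is at most $C(J^{-1/24}+J^{-\gamma/8})$.

\medskip\noindent\emph{Step 3: $H_K$ for $K\le m^{1-\eta}$, where $\eta=\gamma/8$.} Let $u=2m^{-\eta}$, and define $\tilde H_K$ by replacing $h$ with $h\,\I(U\le u)$. By the Chernoff bound, $\tilde H_K=H_K$ throughout this range, except with probability at most $m\exp(-cm^{1-\eta})$. The means therefore also differ negligibly.

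Insert a point $z$ among $m-1$ others. By (F1), this adds or removes at most $CK$ terms of the form $h(x,y)\I\{U(x,y)\le u\}/K$. In each of them, $z$ lies in the closed ball with center $x$ and radius $|y-x|$. Since $|h(x,y)|\le C\min(1,|x-y|)$, Lemma \ref{geom}(i) bounds the total change by
\[
b(z)=C\{u^\gamma+\I(z\notin\mathcal G_u)\}.
\]
The $i$-th Doob martingale difference of $m\tilde H_K$ is thus at most $b(X_i)+\E b(X)$ in absolute value. It is bounded, and its conditional variance is at most $Cu^\gamma$. Bernstein's inequality for martingales (Freedman, 1975) gives
\[
\Pr(\sqrt m|\tilde H_K-\E\tilde H_K|>t)\le2\exp\{-ct^2/(u^\gamma+tm^{-1/2})\}.
\]
By a union bound, $\max_{K\le m^{1-\eta}}\sqrt m|H_K-\Delta_{m,K}|\to0$ in probability.

\medskip\noindent\emph{Step 4: $H_K$ for $m^{1-\eta}<K\le m/J$.} Let $\mathcal U_p$ be the average, over ordered pairs of distinct subjects, of the kernel
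\[
\phi(x,p)+p^{-1}\{h(x,y)-\phi(x,p)\}\I\{U(x,y)\le p\}.
\]
With $U_{ij}=U(X_i,X_j)$, we have exactly
\[
H_K-\mathcal U_p=\frac1{mK}\sum_i\sum_{j\ne i}\{h(X_i,X_j)-\phi(X_i,p)\}\{KW_{ij}-\I(U_{ij}\le p)\}.
\]
Put $t=m^{-1/2}\log m$. The exceptional events below have probability smaller than any power of $1/m$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of $(U_{ij})_{j\ne i}$ is within $t$ of the identity. The inner sum then has at most $mt$ nonzero terms, each with $|U_{ij}-p|\le t$. Given $X_i$ and $(U_{ij})_j$, the $h(X_i,X_j)$ are independent with means $\phi(X_i,U_{ij})$. By Hoeffding's inequality, replacing them by their means changes the inner sum by at most $m^{1/3}$. A union bound over $i$ and $K$, and Lemma \ref{geom}(ii), yield
\[
\E\max_K|H_K-\mathcal U_p|\le Cm^{\eta-1}(m^{1/3}+mt^{1+\gamma})+o(m^{-1/2})=o(m^{-1/2}).
\]

The linear part of the Hoeffding decomposition of $\mathcal U_p$ is $m^{-1}\sum_i\{\psi_p(X_i)-\E\psi_p(X)\}$, where
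\[
p\,\psi_p(z)=\int_{B_p(z)}h(z,y)\,Q(dy)+\int\{h(x,z)-\phi(x,p)\}\I\{U(x,z)\le p\}\,Q(dx).
\]
The degenerate part has a kernel bounded by $C/p$. In its fourth moment, only terms in which every index occurs at least twice survive. So its $L^4$ norm is at most $C/(mp)$, and its maximum over $K$ is $O_p(m^{1/4+\eta-1})=o_p(m^{-1/2})$.

It remains to bound the linear part. Let $p\in[p_0,2p_0]$, with $p_0\le2/J$. By (F1) and Lemma \ref{geom}(i), the functions $\psi_p$ have the envelope $C\{p_0^\gamma+\I(z\notin\mathcal G_{2p_0})\}$, whose $L^2(Q)$ norm is at most $Cp_0^{\gamma/2}$. When $p$ ranges over a subinterval $I$, Lemma \ref{geom}(ii) bounds the oscillation of $\psi_p(z)$ by
\[
Cp_0^{-2}\left[|I|^\gamma+Q\{x:U(x,z)\in I\}\right].
\]
The last term is at most one and has $Q$-integral $|I|$. Hence the $L^2(Q)$ bracketing numbers at radius $\epsilon$ are at most $\{C/(p_0\epsilon)\}^C$. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) gives
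\[
\E\sup_{p_0\le p\le2p_0}\Big|\frac1{\sqrt m}\sum_i\{\psi_p(X_i)-\E\psi_p(X)\}\Big|\le C\int_0^{Cp_0^{\gamma/2}}\Big(\log\frac C{p_0\epsilon}\Big)^{1/2}d\epsilon\le Cp_0^{\gamma/3}.
\]
The sum over dyadic $p_0\le2/J$ is at most $CJ^{-\gamma/3}$. This completes the proof of \eqref{equi}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Adimari, G. and Chiogna, M. (2015). Nearest-neighbor estimation for ROC analysis under verification bias. \emph{Int. J. Biostat.} 11, 109--124.

Adimari, G. and Chiogna, M. (2017). Nonparametric verification bias-corrected inference for the area under the ROC curve of a continuous-scale diagnostic test. \emph{Stat. Interface} 10, 629--641.

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

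Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.} 48, 2879--2903.

Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 112, 397--409.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, revised 2026.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.} 102, 359--378.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

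Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.} 16, 772--783.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 305--312.

Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719, revised 2026.

Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. \emph{Ann. Statist.} 12, 230--240.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.} 13, 277--303.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

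Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.} 81, 799--806.

To Duc, K., Chiogna, M. and Adimari, G. (2016). Nonparametric estimation of ROC surfaces under verification bias. arXiv:1604.04656. Published in \emph{REVSTAT} 18 (2020), 697--720. Section numbers refer to the arXiv version.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

\endgroup
\end{document}
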